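# The Halpern-type Proximal Point Algorithm without a range condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Aoyama and Toyoda for the Halpern-type proximal point algorithm, and Kohlenbach's rate of metastability for it, require the resolvents of the accretive operator to exist on a closed convex set containing its domain. We ask whether it suffices that the iteration can be carried out. We keep their conditions on the scalars and the existence of a zero, and work in uniformly convex and uniformly smooth spaces. The answer is positive if the space is stable in the sense of Krivine and Maurey. Conversely, $X$ is stable if the answer is positive in $L^q([0,1];X)$ for two exponents $q\in(1,\infty)$. In the noncommutative $L^p$-space of the hyperfinite $\mathrm{II}_1$ factor, $1<p<\infty$, it is positive exactly for $p=2$ and $p=4$. For real $L^p(\mu)$, $1<p<\infty$, and normalized data we give a rate of metastability which iterates the counterfunction $\exp(O(1/\varepsilon))$ times. Without a range condition, the order $1/\varepsilon$ of this exponent is optimal in $L^p[0,1]$ for $p\neq2$.

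**Keywords:** Accretive operators, proximal point algorithm, range condition, stable Banach spaces, noncommutative $L^p$-spaces, metastability.

**Mathematics Subject Classification (2020):** 47H06, 47J25, 46B20, 46L52

## 1 Introduction

Let $A\subseteq X\times X$ be an accretive operator with a zero in a Banach space $X$, and let $J_{\lambda A}:=(I+\lambda A)^{-1}$. The Halpern-type Proximal Point Algorithm ([8, 22]) with anchor $u\in X$ is

$$(*)\quad x_{n+1}:=\alpha_nu+(1-\alpha_n)J_{\lambda_nA}x_n .$$

Aoyama and Toyoda [1] proved its strong convergence in uniformly convex spaces with a uniformly Gâteaux differentiable norm. They assume

$$(\mathrm P)\quad \alpha_n\in(0,1],\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad \inf_n\lambda_n>0,$$

together with the range condition

$$(\mathrm R)\quad \overline{D(A)}\subseteq C\subseteq\bigcap_{\lambda>0}R(I+\lambda A)\quad\text{for some closed convex }C\ni u,x_0 .$$

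For uniformly convex and uniformly smooth spaces, Kohlenbach [10] extracted from their proof a rate of metastability, that is, a bound $\Theta$ with

$$\forall\varepsilon>0\ \forall g:\mathbb N\to\mathbb N\ \exists N\le\Theta(\varepsilon,g)\ \forall n,m\in[N,N+g(N)]\ \ (\|x_n-x_m\|\le\varepsilon).$$

Condition (R) has two roles in these papers. First, it makes $(*)$ well defined, although for this $C$ need only be star-shaped about $u$. Second, it provides the path $z_t=tu+(1-t)J_{\lambda_1A}z_t$, which converges by Reich's theorem [18] and with which $(x_n)$ is compared. Accordingly, the bound in [10] takes as input a rate of metastability for this path. Such a rate was constructed by Kohlenbach and Sipoş [11], and Sipoş [21] extended it to resolvents, again under a range condition.

We ask whether the second role is needed: **does $(*)$ converge whenever it is defined?** In Hilbert space it does, since $A$ has an m-accretive extension by Minty's theorem [15]. Such extensions need not exist in $L^p$ ([4]). Schu [20] treated Halpern's iteration on star-shaped domains, but under weak sequential continuity of a duality mapping, which excludes $L^p[0,1]$ for $p\ne2$.

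We assume (P) and the existence of a zero, but no range condition. For uniformly convex and uniformly smooth $X$, and exponents in $(1,\infty)$, we prove the following.

* The iteration converges strongly whenever it is defined if $X$ is stable (Theorem 10). This covers $L^p$, $L^p(L^r)$, the Schatten classes and their closed subspaces ([12, 2]).
* In real $L^p(\mu)$ it has a rate of metastability which iterates $g$ at most $\exp(C_pb/\varepsilon)$ times, where $b$ bounds the initial data (Theorem 11). No rate for Reich's theorem is used.
* In $L^p[0,1]$ with $p\ne2$, at least $\lfloor\exp(c_pb/\varepsilon)\rfloor$ iterations are needed for small $\varepsilon/b$ and rapidly growing $g$ (Theorem 13). For $p=2$, $O(b^2/\varepsilon^2)$ iterations suffice.
* The space $X$ is stable if and only if the iteration converges whenever it is defined in $L^q([0,1];X)$ for two, equivalently all, exponents $q$ (Theorem 14).
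* In $L^p(\mathcal R)$, where $\mathcal R$ is the hyperfinite $\mathrm{II}_1$ factor, this convergence property holds if and only if $p\in\{2,4\}$ (Theorem 15). So the theorem of [1] is false in general if (R) is replaced by well-definedness.

The proofs use the iterates alone, in the spirit of Djafari Rouhani's work on nonexpansive sequences in Hilbert space [6]. We turn fluctuations of $(x_n)$ into random vectors on which an antisymmetric kernel is positive whenever its arguments are in increasing order. Stability excludes infinite configurations of this kind. In $L^p$ we bound their length by testing against the Hilbert matrix, as in the classical treatment of triangular truncation [13]. In the other direction, we build fluctuating iterations from similar configurations.

## 2 Preliminaries

Let $\mathbb N:=\{0,1,\dots\}$. For $g:\mathbb N\to\mathbb N$ put $\tilde g(n):=n+g(n)$. The $k$-th iterate of a function $f$ is $f^{(k)}$.

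Throughout, $X$ is a real uniformly convex and uniformly smooth Banach space and $1<q<\infty$. We fix $\eta:(0,2]\to(0,1]$ such that $\|x\|,\|y\|\le1$ and $\|x-y\|\ge s$ imply $\|(x+y)/2\|\le1-\eta(s)$.

Let $j:X\to X^*$ be the duality mapping determined by $\langle x,j(x)\rangle=\|x\|^q$ and $\|j(x)\|=\|x\|^{q-1}$. It is odd, positively homogeneous of degree $q-1$, and uniformly continuous on bounded sets. We fix a positive function $\omega$ such that $\|x\|,\|y\|\le1$ and $\|x-y\|\le\omega(s)$ imply $\|j(x)-j(y)\|\le s$. We use the standard facts

$$\|x+v\|^q\le\|x\|^q+q\langle v,j(x+v)\rangle,\tag{1}$$

$$\frac{\|x+tv\|^q-\|x\|^q}{qt}\to\langle v,j(x)\rangle\quad(t\to0),\ \text{ uniformly for bounded }x,v.\tag{2}$$

For $u\in X$ define

$$\Omega_u(x,y):=\langle2u-x-y,j(x-y)\rangle=2\langle u-x,j(x-y)\rangle+\|x-y\|^q .$$

Then $\Omega_u(y,x)=-\Omega_u(x,y)$.

The Bochner space $L^q(X):=L^q([0,1];X)$ is uniformly convex and uniformly smooth, by [5] and duality. It contains $X$ as the constant functions, and its duality mapping acts pointwise. Also, $L^q(L^q(X))$ is isometric to $L^q(X)$.

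An operator $A\subseteq X\times X$ is accretive if $\langle a-a',j(y-y')\rangle\ge0$ for all $(y,a),(y',a')\in A$. This is equivalent to

$$\|y-y'\|\le\|y-y'+t(a-a')\|\quad\text{for all }t>0.\tag{3}$$

So accretivity does not depend on $q$ and is preserved by linear isometric embeddings.

**Definition 1.** *An* orbit *is a sequence $(x_n)$ satisfying $x_n\in R(I+\lambda_nA)$ and $(*)$ for all $n$, where $A$ is accretive and has a zero, and* (P) *holds. It is* $b$-bounded *if $b\ge2\max\{\|u-z\|,\|x_0-z\|\}$ for some zero $z$ of $A$. It is* standard *if $\alpha_n=1/(n+2)$, $\lambda_n=1$ and $x_0=u$.*

Given an orbit, we write

$$y_n:=J_{\lambda_nA}x_n,\qquad a_n:=(x_n-y_n)/\lambda_n\in Ay_n .$$

By (3), $\|y_n-z\|\le\|x_n-z\|$. Hence $u$ and all $x_n,y_n$ lie in the closed ball $B$ with centre $z$ and radius $b/2$. Dividing $u$, the orbit and the graph of $A$ by $b$ reduces matters to $b=1$.

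From now on, iterated limits $\lim_i\lim_k$ are taken along a fixed free ultrafilter on $\mathbb N$.

**Definition 2** ([12])**.** *A Banach space is* stable *if $\lim_i\lim_k\|v_i+w_k\|=\lim_i\lim_k\|v_k+w_i\|$ for all bounded sequences $(v_i),(w_i)$.*

Passing to subsequences shows that this agrees with the usual formulations, and that the ultrafilter is immaterial.

**Theorem 3** (Krivine and Maurey [12])**.** *If $X$ is stable, then so is $L^q(X)$.*

By M. Riesz [19], the matrix with entries $1/(k-i)$ for $i\ne k$ and zero diagonal is bounded on complex $\ell^r$ for $1<r<\infty$. Let $H_r$ be its norm and $r'$ the conjugate exponent. Applying this pointwise and using Hölder's inequality gives:

**Lemma 4.** *On any measure space, complex functions $U_1,\dots,U_m\in L^{r'}$ and $W_1,\dots,W_m\in L^r$ satisfy*

$$\Big|\sum_{i\ne k}\frac1{k-i}\int U_iW_k\Big|\le H_r\,m\,\max_i\|U_i\|_{r'}\max_k\|W_k\|_r .$$

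## 3 Quantitative lemmas

We express (P) through numbers $0<\lambda\le\lambda_n\le\tilde\lambda_n$ and integer-valued functions $\zeta,S$ with

$$\alpha_k\le s\ \text{ for }k\ge\zeta(s),\qquad\sum_{k=m}^{S(m,t)-1}\alpha_k\ge t .$$

Put $\Lambda_n:=\sum_{k\le n}\tilde\lambda_k$. For $0<s\le1$ put

$$m(s):=\zeta\Big(\min\Big\{\omega(s),\frac{s^2\eta(s)}{3q}\Big\}\Big),\qquad\Phi(s):=S\big(m(s),2/s\big).$$

The first lemma replaces the path $(z_t)$ by a randomly chosen earlier iterate.

**Lemma 5.** *Let $(x_n)$ be a $1$-bounded orbit, $0<s\le1$ and $n\ge\Phi(s)$. There is a random pair $(Y,V)$ with finitely many values in $A\cap(B\times X)$ such that $\mathbb E\|V\|\le2s/\lambda$ and*

$$\|x_n-y\|^q\le\mathbb E\,\Omega_u(Y,y)+5s+q\Lambda_n\|a\|\qquad\text{for all }(y,a)\in A\text{ with }y\in B.\tag{4}$$

**Proof:** Let $m:=m(s)$ and $\beta_k:=q\alpha_k/2$. For $k\ge m$ we have $\beta_k\le s^2\eta(s)/6<1$. Put

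$$\Pi_k:=\prod_{l=k}^{n-1}(1-\beta_l),\qquad\pi_k:=\beta_k\Pi_{k+1}.$$

All sums below run over $m\le k<n$. We have $\Pi_m+\sum\pi_k=1$ and $\Pi_m\le\exp(-\frac12\sum\alpha_k)\le e^{-1/s}\le s$. Let $(Y,V)$ be $(y_k,a_k)$ with probability $\pi_k$, and $(z,0)$ with probability $\Pi_m$.

Let $(y,a)$ be as in (4). Since $x_{k+1}-y_k=\alpha_k(u-y_k)$ has norm at most $\omega(s)$, inequality (1) gives

$$\begin{aligned}\|x_{k+1}-y\|^q&\le\|y_k-y\|^q+q\alpha_k\big(\langle u-y_k,j(y_k-y)\rangle+s\big)\\&=(1-\beta_k)\|y_k-y\|^q+\beta_k\big(\Omega_u(y_k,y)+2s\big).\end{aligned}$$

By (3), $\|y_k-y\|\le\|x_k-y\|+\lambda_k\|a\|$. Both distances are at most $1$, so $\|y_k-y\|^q\le\|x_k-y\|^q+q\lambda_k\|a\|$. Iterating from $m$ to $n$ yields

$$\|x_n-y\|^q\le\Pi_m+\sum\pi_k\Omega_u(y_k,y)+2s+q\Lambda_n\|a\| .$$

As $|\Omega_u(z,y)|\le2$ and $\Pi_m\le s$, this proves (4).

To estimate $V$, put $d_k:=\|x_k-z\|$ and $r_k:=d_k-\|y_k-z\|\ge0$. We use the usual argument for the strong nonexpansivity of resolvents ([3, 9]). If $\|x_k-y_k\|\ge s$, then $s/2\le d_k\le1$, and (3) gives

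$$\|y_k-z\|\le\|\tfrac12(x_k+y_k)-z\|\le d_k(1-\eta(s)).$$

So $r_k\ge s\eta(s)/2$ in this case. Since $\|x_k-y_k\|\le1$, we have in all cases

$$\|x_k-y_k\|\le s+\frac{2r_k}{s\eta(s)} .$$

Next, $d_{k+1}\le d_k-r_k+\alpha_k$ and $\alpha_k\le2\beta_k$ imply $r_k\le(1-\beta_k)d_k-d_{k+1}+3\beta_k$. Multiplying by $\Pi_{k+1}$ and summing, we get

$$\sum\Pi_{k+1}r_k\le\Pi_md_m+3(1-\Pi_m)\le3 .$$

Hence $\sum\pi_kr_k\le s^2\eta(s)/2$, and $\lambda\,\mathbb E\|V\|\le\sum\pi_k\|x_k-y_k\|\le2s$. □

For $0<\varepsilon\le b$ and $g:\mathbb N\to\mathbb N$ define

$$s_n:=\frac{\lambda}{20q\Lambda_n}\Big(\frac{\varepsilon}{2b}\Big)^q,\qquad h(n):=\max\{n,\Phi(s_n)\},\qquad N_i:=(h\circ\tilde g)^{(i)}(h(0)).\tag{5}$$

The sequence $(N_i)$ is nondecreasing.

**Lemma 6.** *Let $(x_n)$ be a $1$-bounded orbit, take $b=1$ in* (5)*, and let $K\in\mathbb N\cup\{\infty\}$. Suppose that for each $i<K$ there are $n_i,n_i'\in[N_i,\tilde g(N_i)]$ with $\|x_{n_i}-x_{n_i'}\|>\varepsilon$. Put $c_i:=x_{n_i}$. Then there are $B$-valued $Z_i\in L^q(X)$ such that, in $L^q(X)$,*

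$$\Omega_u(Z_i,Z_k)\ge\tfrac14\max\{\varepsilon/2,\|Z_k-c_i\|\}^q\qquad(i<k<K).\tag{6}$$

**Proof:** Let $\delta:=\frac12(\varepsilon/2)^q$, $t_0:=0$ and $t_{i+1}:=\tilde g(N_i)$. Then $t_i\le N_i=h(t_i)\le t_{i+1}$.

Apply Lemma 5 with $s=s_{t_i}$ to both $n_i$ and $n_i'$. Let $(Z_i,V_i)$ be distributed according to the average of the two resulting laws. Realize these pairs as independent random variables on $[0,1]$.

Let $i<k$. Average (4) over the two indices $n_i,n_i'\le t_k$, and over $(y,a)$ distributed as $(Z_k,V_k)$. By independence,

$$\begin{aligned}D&:=\tfrac12\big(\|x_{n_i}-Z_k\|^q+\|x_{n_i'}-Z_k\|^q\big)\\&\le\Omega_u(Z_i,Z_k)+5s_{t_i}+\frac{2q\Lambda_{t_k}s_{t_k}}{\lambda}\le\Omega_u(Z_i,Z_k)+\delta .\end{aligned}$$

The triangle inequality and convexity give $D\ge(\varepsilon/2)^q=2\delta$. Hence $\Omega_u(Z_i,Z_k)\ge D/2$. Since also $D\ge\frac12\|Z_k-c_i\|^q$, we obtain (6). □

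The next estimate limits the length of such configurations in $L^p$.

**Lemma 7.** *Let $1<p<\infty$ and $q=p$. There is a constant $B_p$ with the following property. If $u,c,Z_1,\dots,Z_m$ are elements of a real $L^p$-space with $\|u-Z_i\|\le1$ and $\|Z_i-c\|\le\varrho$, then*

$$\sum_{i<k}\frac{\Omega_u(Z_i,Z_k)}{k-i}\le B_p\,m\,\varrho^{p-1}.$$

**Proof:** By translation we may assume $c=0$. With $\psi(t):=|t|^{p-1}\operatorname{sgn}t$, the left-hand side equals

$$\sum_{i\ne k}\frac1{k-i}\int(u-Z_i)\,\psi(Z_i-Z_k).$$

Write $\psi(s-t)=\psi(s)-\psi(t)+\Psi(s,t)$. The term $\psi(s)$ contributes at most $H_2m\varrho^{p-1}$, by Lemma 4 on a one-point space with $U_i=\int(u-Z_i)\psi(Z_i)$ and $W_k=1$. The term $-\psi(t)$ contributes at most $H_{p'}m\varrho^{p-1}$, by Lemma 4 with $U_i=u-Z_i$ and $W_k=\psi(Z_k)$.

It remains to separate the variables in $\Psi$, which vanishes when $st=0$. Fix signs $\sigma,\sigma'$ and let $f(x):=\Psi(\sigma e^x,\sigma')$. Then

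$$\Psi(\sigma s,\sigma't)=t^{p-1}f(\log(s/t))\qquad(s,t>0).$$

The function $f$ is locally absolutely continuous and smooth away from $0$, with $f'(x)=O(1+|x|^{p-2})$ near $0$. For $\kappa:=\min\{1,p-1\}$ we have

$$|f(x)|+|f'(x)|=\begin{cases}O(e^{\kappa x}),&x\to-\infty,\\O(e^{(p-1-\kappa)x}),&x\to+\infty.\end{cases}$$

Let $\chi$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. Put

$$\gamma_1:=\kappa/2,\qquad\gamma_2:=p-1-\kappa/2,\qquad f_1:=e^{-\gamma_1x}\chi f,\qquad f_2:=e^{-\gamma_2x}(1-\chi)f .$$

Both $\gamma_l$ lie in $(0,p-1)$. The functions $f_l,f_l'$ decay exponentially and belong to $L^d(\mathbb R)$ for some $d\in(1,2]$. By the Hausdorff–Young inequality, $(1+|\xi|)\hat f_l\in L^{d'}$. Hence $\hat f_l\in L^1$ by Hölder's inequality. With a suitable normalization, Fourier inversion gives

$$\Psi(\sigma s,\sigma't)=\sum_{l=1}^2\int_{\mathbb R}\hat f_l(\xi)\,s^{\gamma_l+\mathrm i\xi}\,t^{p-1-\gamma_l-\mathrm i\xi}\,d\xi\qquad(s,t>0).$$

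For fixed $\xi$ and $\gamma=\gamma_l$, apply Lemma 4 with $r=p/(p-1-\gamma)$, $r'=p/(1+\gamma)$ and

$$U_i=(u-Z_i)(\sigma Z_i)_+^{\gamma+\mathrm i\xi},\qquad W_k=(\sigma'Z_k)_+^{p-1-\gamma-\mathrm i\xi}.$$

Here $\|U_i\|_{r'}\le\varrho^\gamma$ and $\|W_k\|_r\le\varrho^{p-1-\gamma}$, so the bound is $H_rm\varrho^{p-1}$, independently of $\xi$. Integrate against $|\hat f_l|$ and sum over $l,\sigma,\sigma'$. □

We now go in the opposite direction and construct orbits.

**Lemma 8.** *Let $1\le K\le\infty$, $\theta>0$ and $e\in X$ with $\|e\|=1$. Let $w_i$ $(0\le i<2K+2)$ be vectors in the unit ball of $X$ with*

$$\langle e,j(w_i-w_k)\rangle\ge\theta\qquad(i<k),$$

*and put $d:=\inf_{i<k}\|w_i-w_k\|\ge\theta^{1/(q-1)}$. There is $R>0$, depending only on $q$ and $\theta$, such that the following holds. For every nondecreasing $g$ with $g(n)\ge R(n+2)$, there is a $(2^{q+4}/\theta)$-bounded standard orbit in $L^q(X)$ with*

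$$\|x_N-x_{N+g(N)}\|\ge d/2\qquad\text{for all }N<\tilde g^{(K)}(0).$$

*For $K=\infty$ this holds for all $N$, and so the orbit diverges.*

**Proof:** Note that $\theta\le2^{q-1}$. Put $\kappa:=2^{-q-1}\theta\le\frac14$, $\nu:=\kappa/4$ and $u:=(2/\kappa)e$. Thus $\|u\|\ge8$.

*Step 1: a curve.* Let $\phi:[0,1]\to[0,1]$ be smooth and nondecreasing, equal to $0$ on $[0,1-\nu]$ and to $1$ near $1$. For integers $0\le k\le2K$ and $r\in[0,1]$ put

$$\Gamma(k+r):=w_k+\phi(r)(w_{k+1}-w_k).$$

This smooth curve lies in the unit ball, and its first two derivatives are bounded in terms of $\nu$. For $0\le s\le2K$ let $\gamma(s):=\Gamma(s+\cdot)\in L^q(X)$. We claim that for $s\le s'$ and $\Delta:=\gamma(s)-\gamma(s')$,

$$\int_0^1\langle e,j(\Delta(t))\rangle\,dt\ge\kappa\int_0^1\|\Delta(t)\|^{q-1}dt.\tag{7}$$

If $s'-s\le\frac12$, each $\Delta(t)$ is a nonnegative multiple of some $w_k-w_{k+1}$, and the inequality holds pointwise.

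Let $s'-s>\frac12$. Outside a set of measure at most $2\nu$ we have $\Delta(t)=w_{\lfloor s+t\rfloor}-w_{\lfloor s'+t\rfloor}$. The two indices differ on a set of measure $\min\{1,s'-s\}$. So the left-hand side of (7) is at least

$$\theta(\tfrac12-2\nu)-2\nu\,2^{q-1}\ge\theta/4=\kappa\,2^{q-1},$$

which proves (7). The same description of $\Delta$ shows that

$$\|\gamma(s)-\gamma(s')\|\ge d/2\qquad\text{if }s'-s\ge1.\tag{8}$$

Writing $\|\cdot\|_\infty$ for the norm of $L^\infty([0,1];X)$, we obtain from (7)

$$\langle u+v,j(\gamma(s)-\gamma(s'))\rangle\ge0\qquad\text{if }s\le s'\text{ and }\|v\|_\infty\le2.\tag{9}$$

*Step 2: a time change.* Let $R:=\exp(2M)$, where $M\ge1$ is chosen below. Put $\ell(t):=\log(t+2)$ and $T_k:=\tilde g^{(k)}(0)$. Then $\ell(\tilde g(N))-\ell(N)\ge2M$ for all $N$.

Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,-1]$, $\chi(0)=1$ and $\chi=2$ on $[1,\infty)$. For $t\ge-1$ put

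$$\sigma(t):=\sum_{k=1}^K\chi\Big(\frac{\ell(t)-\ell(T_k)}M\Big),\qquad y(t):=\gamma(\sigma(t)).$$

The summands vary on disjoint open intervals. Hence $(t+2)|\sigma'(t)|$ and $(t+2)^2|\sigma''(t)|$ are $O(1/M)$ with absolute constants. For $M$ large in terms of $\nu$ we therefore have

$$\|y'(t)\|_\infty\le\frac1{3(t+2)},\qquad\|y''(t)\|_\infty\le\frac1{3(t+2)^2}.\tag{10}$$

*Step 3: the operator.* Let $y_n:=y(n)$ for $n\ge-1$. For $n\ge0$ put

$$x_n:=\frac{u+ny_{n-1}}{n+1},\qquad a_n:=x_n-y_n,$$

and let $A:=\{(y_n,a_n):n\in\mathbb N\}\cup\{(-u,0)\}$. Direct computation gives

$$\begin{aligned}(n+1)a_n&=u-y_{n-1}-(n+1)(y_n-y_{n-1}),\\(n+1)(n+2)(a_n-a_{n+1})&=u-y_{n-1}+(n+1)(y_n-y_{n-1})\\&\qquad+(n+1)(n+2)(y_{n+1}-2y_n+y_{n-1}).\end{aligned}$$

By (10), both right-hand sides have the form $u+v$ with $\|v\|_\infty\le2$. For $n<m$, the vector $a_n-a_m$ is therefore a positive combination of such vectors. So (9) gives $\langle a_n-a_m,j(y_n-y_m)\rangle\ge0$. Moreover,

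$$(n+1)\langle a_n,j(y_n+u)\rangle\ge\|y_n+u\|^{q-1}\big(\|y_n+u\|-3\big)\ge0 .$$

Thus $A$ is accretive and has the zero $-u$. Since $y_n=J_Ax_n$, the sequence $(x_n)$ is a standard orbit, with bound $4\|u\|=2^{q+4}/\theta$.

Finally, let $T_{k-1}\le N<T_k$ with $1\le k\le K$. The interval $[\ell(N),\ell(\tilde g(N))]$ contains $\ell(T_k)$ and has length at least $2M$. It therefore extends at least $M$ to one side of $\ell(T_k)$, so $\sigma(\tilde g(N))-\sigma(N)\ge1$. By (3) and (8),

$$\|x_N-x_{\tilde g(N)}\|\ge\|y_N-y_{\tilde g(N)}\|\ge d/2.\qquad\square$$

**Lemma 9.** *Suppose that every standard orbit in $L^q(X)$ converges strongly. Then for all bounded sequences $(v_i),(w_i)$ in $X$, the function*

$$D_q(x):=\lim_i\lim_k\big(\|x+v_i+w_k\|^q-\|x+v_k+w_i\|^q\big)$$

*is constant on $X$.*

**Proof:** For every bounded sequence $(f_i)$ in $L^q(X)$ and every $e\in X$ we have

$$\lim_i\lim_k\langle e,j(f_i-f_k)\rangle=0.\tag{11}$$

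Otherwise, after rescaling and possibly replacing $e$ by $-e$, we could recursively select a subsequence satisfying the hypothesis of Lemma 8 in $L^q(X)$ with $K=\infty$. This would give a divergent standard orbit in $L^q(L^q(X))\cong L^q(X)$.

Fix $e$. For bounded sequences $c,c'$ in $X$ put $L(c,c'):=\lim_i\lim_k\langle e,j(c_i-c'_k)\rangle$. By (11), $L(c,c)=L(c',c')=0$. Now apply (11) to independent $f_i$ taking the values $c_i$ and $c_i'$ with probability $\frac12$ each. This gives

$$L(c,c')+L(c',c)=0 .$$

Take $c_i=x+v_i$ and $c_i'=-w_i$. By (2), $q$ times the left-hand side is the derivative of $D_q$ at $x$ in the direction $e$. So all directional derivatives of $D_q$ vanish. □

## 4 Proofs of the main results

Recall that $X$ is uniformly convex and uniformly smooth, and that Definition 1 includes (P) and the existence of a zero.

**Theorem 10.** *If $X$ is stable, then every orbit in $X$ converges strongly. Its limit is the unique zero $x^*$ of the graph closure $\overline A$ such that*

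$$\langle u-x^*,j(z'-x^*)\rangle\le0\qquad\text{for all zeros }z'\text{ of }\overline A .$$

**Proof:** Assume $b=1$. If $(x_n)$ is not Cauchy, there are $\varepsilon$ and $g$ for which Lemma 6 applies with $K=\infty$. We obtain a bounded sequence $(Z_i)$ in $L^q(X)$ with

$$\lim_i\lim_k\Omega_u(Z_i,Z_k)>0.\tag{12}$$

By (2), $\Omega_u(x,y)$ is the limit as $t\to0$, uniformly on bounded sets, of

$$\frac{\|((1-t)x+2tu)-(1+t)y\|^q-\|x-y\|^q}{qt}.$$

Since $L^q(X)$ is stable by Theorem 3, it follows that

$$\lim_i\lim_k\Omega_u(Z_i,Z_k)=\lim_i\lim_k\Omega_u(Z_k,Z_i).$$

By antisymmetry both sides vanish, contradicting (12).

Let $x^*:=\lim x_n$. Then $y_n\to x^*$ and $a_n\to0$, so $(x^*,0)\in\overline A$. If $z'$ is a zero of the accretive operator $\overline A$, then (1) and (3) give

$$\|x_{n+1}-z'\|^q\le\|x_n-z'\|^q+q\alpha_n\langle u-y_n,j(x_{n+1}-z')\rangle .$$

The last pairing tends to $\langle u-x^*,j(x^*-z')\rangle$. This limit cannot be negative, because $\sum\alpha_n=\infty$. For uniqueness, add the inequalities for two candidates. □

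**Theorem 11.** *For each $1<p<\infty$ there is a constant $C_p$ with the following property. Let $(x_n)$ be a $b$-bounded orbit in a real space $L^p(\mu)$, let $0<\varepsilon\le b$ and $g:\mathbb N\to\mathbb N$. Define $h$ by* (5) *with $q=p$, and put*

$$K:=\lfloor\exp(C_pb/\varepsilon)\rfloor,\qquad\Theta(\varepsilon,g):=(h\circ\tilde g)^{(K)}(h(0)).$$

*Then*

$$\exists N\le\Theta(\varepsilon,g)\ \forall n,m\in[N,N+g(N)]\ \ (\|x_n-x_m\|\le\varepsilon).$$

**Remark 12.**

1. The bound depends only on $p,b/\varepsilon,g,\zeta,S,\lambda$ and $(\tilde\lambda_n)$. It applies in particular under (R). Unlike the bound in [10], which covers more spaces, it needs neither a rate for $(z_t)$ nor positive lower bounds for the $\alpha_n$.
2. For $p=2$ we have $\Omega_u(x,y)=\|u-y\|^2-\|u-x\|^2$. Summing (6) over consecutive indices then shows that $K=\lfloor16b^2/\varepsilon^2\rfloor+1$ suffices.

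**Proof of Theorem 11:** Assume $b=1$, and suppose that none of $N_0,\dots,N_{L-1}$ has the required property. We show that $L\le\exp(C_p/\varepsilon)$. Then one of $N_0\le\dots\le N_K=\Theta(\varepsilon,g)$ has it.

Lemma 6 gives $c_i,Z_i$ $(i<L)$ in $L^p(L^p(\mu))$, which is again an $L^p$-space. For $i<k$ put

$$d_{ik}:=\max\{\varepsilon/2,\|Z_k-c_i\|\}\le1 .$$

Call a set $F$ of indices *$\varrho$-separated* if $d_{ik}\ge\varrho$ for all $i<k$ in $F$. Let $M(\varrho)$ be the largest size of such a set. Then $M(\varepsilon/2)=L$, and $M(\varrho)\le1$ for $\varrho>1$.

Let $\varrho\le1$ and let $F$ be $\varrho$-separated. Go through $F$ in increasing order, and select $k$ if $d_{ik}\ge2\varrho$ for every $i$ already selected. At most $M(2\varrho)$ indices are selected. Assign each remaining $k$ to a selected $i<k$ with $d_{ik}<2\varrho$.

Suppose that $m\ge1$ indices are assigned to $i$. The corresponding $Z_k$ lie within $2\varrho$ of $c_i$. Renumber them in increasing order and combine (6) with Lemma 7:

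$$\frac{\varrho^p}4\sum_{1\le k<l\le m}\frac1{l-k}\le B_p\,m\,(2\varrho)^{p-1}.$$

The sum equals $m(\sum_{l=1}^m1/l-1)$, which is at least $m(\log(m+1)-1)$. Hence $m+1\le\exp(C/\varrho)$ with $C:=1+2^{p+1}B_p$. It follows that

$$M(\varrho)\le\exp(C/\varrho)\,M(2\varrho).$$

Applying this for $\varrho=\varepsilon/2,\varepsilon,2\varepsilon,\dots$ gives $L\le\exp(4C/\varepsilon)$. □

**Theorem 13.** *Let $1<p<\infty$, $p\ne2$. There is $c_p>0$ such that for every sufficiently small $\varepsilon>0$ there is $R>0$ with the following property. For every nondecreasing $g$ with $g(n)\ge R(n+2)$, some $1$-bounded standard orbit in $L^p[0,1]$ satisfies*

$$\|x_N-x_{N+g(N)}\|>\varepsilon\qquad\text{for all }N<\tilde g^{(K)}(0),\quad\text{where }K:=\lfloor\exp(c_p/\varepsilon)\rfloor .$$

If $g$ is nondecreasing and $g\ge h$, the bound of Theorem 11 for $b=1$ is at most $\tilde g^{(2\lfloor\exp(C_p/\varepsilon)\rfloor+1)}(0)$. So the two theorems match up to the constant in the exponent. The lower bound concerns arbitrary orbits, and we do not claim it under (R).

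**Proof:** We use two-valued functions of mean zero, as in Opial's example in $L^p$ [16]. Let $\{t\}$ be the fractional part of $t$, let $\psi$ be as in the proof of Lemma 7, and put $\sigma:=\operatorname{sgn}(p-2)$. Consider the $1$-periodic function

$$G(x):=\sigma\int_0^1\psi(\{t\}-\{t+x\})\,dt .$$

On $[0,1]$ it equals $\sigma\big(x(1-x)^{p-1}-(1-x)x^{p-1}\big)$. Thus $G>0$ on $(0,\frac12)$ and $G(1-x)=-G(x)$. Since $1/x$ decreases, $\int_k^{k+1}G(x)\,dx/x>0$ for every $k\in\mathbb N$. For $k=0$ this integral is

$$c:=\frac{|p-2|}{p(p-1)} .$$

Choose $\delta\in(0,\frac12)$ with $\int_0^\delta G(x)\,dx/x\le c/2$.

Given $K\ge1$, let $n:=2K+1$. Give $\Sigma:=[0,1]\times[\delta/n,1]$ the probability measure $dt\,d\xi/(\xi\log(n/\delta))$. In $X:=L^p(\Sigma)\oplus_p\ell^p$ put

$$e:=(\sigma,0),\qquad w_k:=\tfrac12\big(\{t+k\xi\},\mathbf e_k\big)\quad(0\le k\le n),$$

where $\mathbf e_k$ are the unit vectors of $\ell^p$. Then $\|e\|=1$, $\|w_k\|\le1$, and $\|w_i-w_k\|\ge\frac12$ for $i\ne k$. With $q=p$ and $l:=k-i\ge1$,

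$$\langle e,j(w_i-w_k)\rangle=\frac{2^{1-p}}{\log(n/\delta)}\int_{l\delta/n}^{l}G(x)\,\frac{dx}x\ge\frac{2^{-p}c}{\log(n/\delta)}=:\theta .$$

Apply Lemma 8 and rescale the orbit to be $1$-bounded. For $N<\tilde g^{(K)}(0)$ we get

$$\|x_N-x_{N+g(N)}\|\ge2^{-p-6}\theta=\frac{2^{-2p-6}c}{\log((2K+1)/\delta)} .$$

With $c_p:=2^{-2p-7}c$ and $K=\lfloor\exp(c_p/\varepsilon)\rfloor$, this exceeds $\varepsilon$ when $\varepsilon$ is small. Finally, $L^p(X)$ is a separable $L^p$-space, so it embeds isometrically into $L^p[0,1]$. □

We next prove a converse to Theorem 10.

**Theorem 14.** *For a uniformly convex and uniformly smooth space $X$, the following are equivalent:*

1. *$X$ is stable.*
2. *For every $q\in(1,\infty)$, every orbit in $L^q(X)$ converges strongly.*
3. *For two distinct $q\in(1,\infty)$, every standard orbit in $L^q(X)$ converges strongly.*

**Proof:** Theorems 3 and 10 give $1\Rightarrow2$, and $2\Rightarrow3$ is trivial.

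Suppose that $X$ is not stable. Then there are bounded sequences for which the functions

$$F(x):=\lim_i\lim_k\|x+v_i+w_k\|,\qquad G(x):=\lim_i\lim_k\|x+v_k+w_i\|$$

differ at $0$. If all standard orbits in $L^q(X)$ converge, then by Lemma 9 the function $F^q-G^q$ is a nonzero constant $D_q$. Both $F(x)$ and $G(x)$ are $\|x\|+O(1)$, so the mean value theorem gives

$$q\|x\|^{q-1}\big(F(x)-G(x)\big)\to D_q\ne0\qquad(\|x\|\to\infty).$$

This can hold for at most one $q$. □

A single exceptional exponent does occur. Let $\mathcal R=\overline\bigotimes_{i\in\mathbb N}M_2(\mathbb C)$ be the hyperfinite $\mathrm{II}_1$ factor with normalized trace $\tau$. We regard $L^p(\mathcal R)$, with norm $\tau(|x|^p)^{1/p}$, as a real Banach space. It is uniformly convex and uniformly smooth for $1<p<\infty$ ([17]). Its instability for $p\neq2$ is due to Marcolino Nhany [14]. The use of tensor products whose commutation depends on the order of the indices is also known (cf. [7]).

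**Theorem 15.** *Let $1<p<\infty$. If $p\in\{2,4\}$, every orbit in $L^p(\mathcal R)$ converges strongly. For every other $p$, some standard orbit in $L^p(\mathcal R)$ does not converge strongly.*

**Proof:** *Case I: $p=2$.* Hilbert spaces are stable, so Theorem 10 applies.

*Case II: $p=4$.* Take $q=4$. As in the proof of Theorem 10, a divergent orbit yields a bounded sequence $(Z_i)$ in $E:=L^4(L^4(\mathcal R))$ satisfying (12).

Let $T$ be the symmetrization of the bounded real $4$-linear form $\operatorname{Re}\int_0^1\tau(f_1^*f_2f_3^*f_4)$ on $E$. Then $\|f\|^4=T(f,f,f,f)$, and so $\langle v,j(f)\rangle=T(v,f,f,f)$. Writing values of $T$ as commutative monomials, we have

$$\Omega_u(x,y)=2u(x^3-3x^2y+3xy^2-y^3)-(x^4-2x^3y+2xy^3-y^4).$$

Translate $u$ and the $Z_i$ so that $Z_i\to0$ weakly along the ultrafilter. Substitute $x=Z_i$ and $y=Z_k$, and take $\lim_i\lim_k$.

A term linear in $y$ vanishes in the inner limit. A term linear in $x$ becomes, after the inner limit, a fixed bounded linear functional of $Z_i$, and so vanishes in the outer limit. There is no term $x^2y^2$. What remains is $(2ux^3-x^4)-(2uy^3-y^4)$, whose iterated limit is $0$. This contradicts (12).

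*Case III: $p\notin\{2,4\}$.* Let $v_i\in\mathcal R$ have the factor $\begin{pmatrix}0&1\\1&0\end{pmatrix}$ in position $i$. Let $w_k$ have the factor $\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ in each of the positions $0,\dots,k$. All other factors are the identity.

These are self-adjoint unitaries of trace zero. For $i<k$, the elements $v_i,w_k$ anticommute, so $(v_i+w_k)^2=2$. The elements $v_k,w_i$ lie in disjoint sets of tensor factors. Hence $v_i+w_k$ has the spectral distribution of $\sqrt2\,r_1$, and $v_k+w_i$ has that of $r_1+r_2$, where $r_1,r_2$ are independent fair signs. For real $t$, the function of Lemma 9 with $q=p$ therefore satisfies

$$D_p(t1)=\mathbb E|t+\sqrt2\,r_1|^p-\mathbb E|t+r_1+r_2|^p .$$

In particular, $D_p(0)=2^{p/2}-2^{p-1}\ne0$. The two distributions are symmetric with variance $2$, and their fourth moments are $4$ and $8$. Consequently,

$$D_p(t1)=-4\binom p4t^{p-4}+O(t^{p-6})\qquad(t\to\infty).$$

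This tends to $0$ if $p<4$ and is unbounded if $p>4$. In either case $D_p$ is not constant, so by Lemma 9 some standard orbit in $L^p(L^p(\mathcal R))$ diverges. That space embeds isometrically into $L^p(\mathcal R)$, through a trace-preserving inclusion

$$L^\infty[0,1]\,\overline\otimes\,\mathcal R\subseteq\mathcal R\,\overline\otimes\,\mathcal R\cong\mathcal R.\qquad\square$$

**Remark 16.** The space $X=L^4(\mathcal R)$ is not stable, since $D_4(0)\ne0$. Yet all orbits in $X$ converge, and by the last embedding so do all orbits in $L^4(X)$. Thus stability is not necessary in Theorem 10, and "two" cannot be replaced by "one" in Theorem 14.
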